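# Convergence of 2RA Q-learning through a Single Quadratic Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Schmitt-Förster and Sutter that tabular 2RA Q-learning converges almost surely to the optimal Q-function. The proof bounds the squared excess of one table entry over a fixed level. The same bound is used twice, first in expectation and then along a sample path. No stochastic approximation theorem, martingale convergence theorem or auxiliary noise recursion is needed. The hypotheses are those of the original theorem, and the conclusion holds for every individual table as well as for the average.

**Keywords:** Q-Learning, Robust Averaging, Almost Sure Convergence, Stochastic Approximation

## 1 Introduction

Q-learning [16] solves the Bellman equation of a Markov decision process (MDP) from observed transitions, correcting one table entry at a time. Its target is a maximum of noisy estimates and therefore tends to be too large. To control this bias, Schmitt-Förster and Sutter [12] introduced *2RA Q-learning*. The method stores $N$ tables and updates a randomly selected one at each step. Its target is built from the average of all tables, lowered by a robustness penalty. Their central guarantee [12, Theorem 3.1] is that the average converges almost surely to the optimal Q-function whenever the penalty vanishes. This paper gives a simpler proof of that theorem.

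**Related Work.** The argument in [12] treats each table as a perturbation of ordinary Q-learning and invokes the stochastic approximation lemma of Singh et al. [13]. It must therefore first show that the tables approach one another. That step has a gap. The identity $\delta_{n+1}=(1-\alpha_n/N)\delta_n$ for the deviation of a table from the average [12, Equation (3.10)] holds only in conditional mean: for $N\ge2$, tables that start equal differ after the first nonzero update.

The step can be avoided by regarding all tables as one vector. Lan et al. [7] take this view in their Generalized Q-learning framework, which covers averaged targets without a penalty. Applying the lemma of [13] to the enlarged vector is the shortest route to the theorem that we can assemble from the literature. The difficulty then lies in the cited lemma, which already contains the convergence of Q-learning.

The proofs we know of such results have two layers. An almost sure limit theorem first controls an auxiliary process, and a comparison argument then transfers this control to the iterates. Tsitsiklis [15] and Jaakkola et al. [6] split off a noise recursion, while Szepesvári and Littman [14] freeze the target at the optimal Q-function. The elementary proof of Regehr and Ayoub [10] constructs the action-replay MDP of [16] and cites an almost sure Robbins–Monro theorem. The proof in the recent survey of Belomestny et al. [2] uses the martingale convergence theorem.

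Several ingredients of our argument are known. Boundedness of Q-learning by induction appears in Gosavi [5], and measuring the error jointly over all tables follows [7]. The closing inequality $L\le\gamma L$ is a compact form of the shrinking bounds in [15]. Allowing the drift to act only beyond a level goes back at least to Dvoretzky [4]. Closest in form to our Lemma 3.2 are results of Liu, Xie and Zhang [8], who combine such a drift with an increment bound to obtain convergence to a bounded set. Our stopped telescoping sum is the elementary half of the Robbins–Siegmund argument [11]. Our pathwise step is a variant of a lemma on real sequences of Alber, Iusem and Solodov [1]; see [3, 9] for related arguments in stochastic optimization.

**Contribution.** We combine these ingredients so that both layers become unnecessary.

- We prove a scalar comparison principle from one quadratic inequality, see Lemma 3.2. Its only probabilistic tools are basic properties of conditional expectation and termwise integration of a nonnegative series.
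- We apply it directly to the table entries and obtain the full convergence theorem, see Theorem 3.1. The random choice of table enters only as a factor $1/N$ in a conditional mean. We need neither compare the tables with one another nor check that each is selected often enough.

## 2 Problem Setting

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and write $\mathcal X=\mathcal S\times\mathcal A$. The MDP has transition kernel $P$, reward function $r:\mathcal X\to\mathbb R$ and discount factor $\gamma\in(0,1)$. Its optimal Q-function $Q^\star\in\mathbb R^{\mathcal X}$ is the solution of the Bellman equation

$$
Q^\star(x)=r(x)+\gamma\sum_{s'\in\mathcal S}P(s'|x)\max_{a'\in\mathcal A}Q^\star(s',a'),\qquad x\in\mathcal X. \tag{2.1}
$$

The learner observes a trajectory $X_n=(S_n,A_n)$ and stores $N$ tables with arbitrary, possibly random, initial values. At time $n$ it uses learning rates $\alpha_n(x)$ and selects a table uniformly at random. We write $\beta_n^{(i)}\in\{0,1\}$ for the indicator that table $i$ is selected.

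Let $\mathcal F_n$ be the $\sigma$-field generated by the initial tables, by $X_k,\alpha_k$ for $k\le n$, and by $\beta_k$ for $k<n$. As in [12], the next state follows $P$ and the table is selected independently, that is,

$$
\mathbb P\big(S_{n+1}=s',\ \beta_n^{(i)}=1\,\big|\,\mathcal F_n\big)=\frac1N\,P(s'|X_n). \tag{2.2}
$$

## 3 Robust Averaging in the Tabular Setting

Given features $\phi(x)\in\mathbb R^d$ and parameters $\rho_n\ge0$, the 2RA update of [12] is

$$
\theta^{(i)}_{n+1}=\theta^{(i)}_n+\alpha_n(X_n)\,\beta_n^{(i)}\,\phi(X_n)\big(Y_n-\phi(X_n)^\top\theta_n^{(i)}\big),\qquad i=1,\dots,N, \tag{3.1}
$$

where $\widehat\theta_{N,n}=\frac1N\sum_{i=1}^N\theta_n^{(i)}$ and the target is

$$
Y_n=r(X_n)+\gamma\max_{a'\in\mathcal A}\ \min_{\|\theta-\widehat\theta_{N,n}\|_2^2\le\rho_n}\phi(S_{n+1},a')^\top\theta .
$$

In the tabular setting the features are the unit vectors of $\mathbb R^{\mathcal X}$, and $\alpha_n(x)=0$ for $x\ne X_n$. We then write $Q_n^{(i)}$ for $\theta_n^{(i)}$ and $\widehat Q_{N,n}$ for $\widehat\theta_{N,n}$.

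**Lemma 3.1** (Tabular update). *In the tabular setting, for all $i$ and $x$,*

$$
Q^{(i)}_{n+1}(x)=Q^{(i)}_n(x)+\alpha_n(x)\,\beta_n^{(i)}\big(Y_n-Q^{(i)}_n(x)\big), \tag{3.2}
$$

$$
Y_n=r(X_n)+\gamma\Big(\max_{a'\in\mathcal A}\widehat Q_{N,n}(S_{n+1},a')-\sqrt{\rho_n}\Big). \tag{3.3}
$$

*Proof.* Equation (3.2) is (3.1) in coordinates. The minimum of a coordinate over a Euclidean ball is its value at the center minus the radius, which gives (3.3). ∎

### 3.1 Asymptotic Convergence

The following statement is [12, Theorem 3.1], with the conclusion given for each table.

**Theorem 3.1** (Asymptotic convergence). *In the tabular setting, let $N\in\mathbb N$ and let $\rho_n\ge0$ be numbers with $\rho_n\to0$. Suppose that*

1. *for every $x\in\mathcal X$, the rate $\alpha_n(x)$ lies in $[0,1]$ and vanishes unless $x=X_n$, and almost surely $\sum_n\alpha_n(x)=\infty$ and $\sum_n\alpha_n(x)^2<\infty$;*
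2. *$\|r\|_\infty<\infty$.*

*Then, almost surely, $Q_n^{(i)}\to Q^\star$ for every $i$. In particular, $\widehat Q_{N,n}\to Q^\star$ almost surely.*

The proof rests on a scalar fact: a process that takes small steps and is pulled on average towards $v_n$ has an upper limit no larger than that of $v_n$.

**Lemma 3.2** (Comparison of upper limits). *Let $u_n$, $v_n$ and $\eta_n\ge0$ be real processes adapted to a filtration $(\mathcal F_n)$, and put $h_n=u_{n+1}-u_n$. Suppose that for some constant $K$, almost surely,*

- *(a) $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$;*
- *(b) $|u_n|\le K$ and $|h_n|\le K\eta_n$ for all $n$;*
- *(c) $\mathbb E[h_n\mid\mathcal F_n]\le\eta_n(v_n-u_n)$ for all $n$.*

*Then $\limsup_n u_n\le\limsup_n v_n$ almost surely.*

*Proof.* Fix rationals $b<c$ and an integer $m\ge0$, and let $z_n=\max\{u_n-c,0\}$. Since $0\le z_{n+1}\le|z_n+h_n|$, condition (b) gives

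$$
z_{n+1}^2\le z_n^2+2z_nh_n+K^2\eta_n^2. \tag{3.4}
$$

We first use (3.4) in expectation. For $n\ge m$, let $I_n$ be the indicator of the event

$$
\Big\{\max_{m\le k\le n}v_k\le b\ \text{ and }\ \sum_{k=m}^n\eta_k^2\le1\Big\}\in\mathcal F_n .
$$

Then $I_{n+1}\le I_n$ and $\sum_{n\ge m}I_n\eta_n^2\le1$. Whenever $I_nz_n>0$ we have $v_n\le b<c<u_n$, so (c) gives $\mathbb E[h_n\mid\mathcal F_n]\le-(c-b)\eta_n$. Multiplying (3.4) by $I_n$ and taking expectations of the resulting bounded variables yields

$$
\mathbb E[I_{n+1}z_{n+1}^2]\le\mathbb E[I_nz_n^2]-2(c-b)\,\mathbb E[I_n\eta_nz_n]+K^2\,\mathbb E[I_n\eta_n^2].
$$

Summing over $n\ge m$, we obtain

$$
2(c-b)\,\mathbb E\sum_{n\ge m}I_n\eta_nz_n\le\mathbb E[z_m^2]+K^2<\infty .
$$

Hence $\sum_n\eta_nz_n<\infty$ on almost every path in $G_{b,c,m}=\{I_n=1\text{ for all }n\ge m\}$.

We now use (3.4) along such a path. Since $h_n\le K\eta_n$, summing from any time $k$ gives

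$$
\sup_{n\ge k}z_n^2\le z_k^2+\sum_{n\ge k}\big(2K\eta_nz_n+K^2\eta_n^2\big).
$$

The last sum is the tail of a convergent series. Moreover, $\liminf_kz_k=0$, because $\sum_n\eta_nz_n<\infty$ while $\sum_n\eta_n=\infty$. Letting $k\to\infty$ along a subsequence with $z_k\to0$ shows that $z_n\to0$. Thus $\limsup_nu_n\le c$ almost surely on $G_{b,c,m}$.

Discard the exceptional null sets of the countably many triples $(b,c,m)$. For every rational $c>\limsup_nv_n$, a path satisfying (a) lies in $G_{b,c,m}$ for some $b$ and $m$. Therefore $\limsup_nu_n\le c$ for all such $c$, which is the claim. ∎

*Proof of Theorem 3.1.* The events $\{\max_i\|Q_0^{(i)}\|_\infty\le k\}$, $k\in\mathbb N$, belong to $\mathcal F_0$ and cover the sample space. Conditioning on one of positive probability preserves (2.2) and the hypotheses. We may therefore assume that some constant $B$ satisfies

$$
\max_i\|Q_0^{(i)}\|_\infty\le B,\qquad\|Q^\star\|_\infty\le B,\qquad\|r\|_\infty+\sup_n\sqrt{\rho_n}\le(1-\gamma)B .
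$$

If all entries lie in $[-B,B]$ at time $n$, then so does $Y_n$ by (3.3), and so do the convex combinations (3.2). By induction, all entries and targets lie in $[-B,B]$ at all times. Define

$$
D_n=\max_i\|Q_n^{(i)}-Q^\star\|_\infty,\qquad L=\limsup_nD_n\le2B,\qquad v_n=\gamma\big(D_n+\sqrt{\rho_n}\big).
$$

Neither averaging over tables nor maximizing over actions increases the largest error. Thus $|\max_{a'}\widehat Q_{N,n}(s',a')-\max_{a'}Q^\star(s',a')|\le D_n$ for every $s'$. Taking the conditional mean of (3.3) and subtracting (2.1) gives

$$
\big|\,\mathbb E[Y_n\mid\mathcal F_n]-Q^\star(X_n)\,\big|\le v_n. \tag{3.5}
$$

Fix $i$ and $x$, and set $u_n=Q_n^{(i)}(x)-Q^\star(x)$ and $\eta_n=\alpha_n(x)/N$. By (2.2) and (3.2),

$$
\mathbb E[u_{n+1}-u_n\mid\mathcal F_n]=\eta_n\big(\mathbb E[Y_n\mid\mathcal F_n]-Q^\star(X_n)-u_n\big),
$$

where both sides vanish if $X_n\ne x$. By (3.5), both $u_n$ and $-u_n$ satisfy condition (c) of Lemma 3.2. Condition (a) holds by assumption, and (b) holds with $K=2BN$. The lemma gives

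$$
\limsup_n|u_n|\le\limsup_nv_n=\gamma L\qquad\text{almost surely}.
$$

Maximizing over the finitely many pairs $(i,x)$ yields $L\le\gamma L$. Since $L$ is finite and $\gamma<1$, we conclude that $L=0$ almost surely. ∎

The following remarks are not needed for the proof.

**Remark 3.1** (Other targets). For $N=1$ and $\rho_n=0$, the argument is a complete convergence proof for Watkins' Q-learning in this setting. It also applies unchanged when the average in (3.3) is replaced by the minimum over tables, as in Maxmin Q-learning [7].

**Remark 3.2** (Decay of $\rho_n$). The condition $\rho_n\to0$ does not by itself give a mean-squared error of order $1/n$. Take one state, one action, $N=1$, $r=0$, $\alpha_n=g/n$ with $g>0$, and $\rho_n=n^{-1/2}$. Start from $Q_{n_0}=Q^\star=0$ at a time $n_0>g$. Induction in (3.2) gives

$$
-Q_n\ge\gamma\sqrt{\rho_n}\,\Big(1-\prod_{k=n_0}^{n-1}(1-\alpha_k)\Big).
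$$

Hence $nQ_n^2\to\infty$, whereas Watkins' iterates remain zero. The separate comparison of asymptotic mean-squared errors in [12, Theorem 3.3] therefore needs an additional assumption on the decay of $\rho_n$.

## 4 Discussion and Conclusion

We have proved the convergence theorem for 2RA Q-learning from the Bellman equation and inequality (3.4). Martingale convergence can be avoided because of the gap between the levels $b$ and $c$. This gap makes the expected decrease of $z_n^2$ proportional to $\eta_nz_n$, up to a summable error. The largest possible increase of $z_n^2$ in one step has the same order. The sum controlled in expectation therefore also controls all upward movement along a path.

The argument uses bounded increments, which the hypotheses of Theorem 3.1 provide. It does not replace the general results of [13, 15] for unbounded noise, and it does not address the estimation bias results of [12].
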